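# Sharp complexity exponents for self-adaptive proximal conjugate gradient iterations on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** Hager and Zhang reported that proximal regularization with parameter $\mu=\beta\|\nabla f\|^\eta$ can shorten conjugate gradient runs, and that $\eta=1$ often works best. We prove that both effects occur for convex quadratics in exact arithmetic. Suppose that the Hessian and the initial distance to the solution set are bounded, and that the dimension is unrestricted. In the worst case, plain conjugate gradients need $\Theta(\epsilon^{-2/3})$ iterations to reach $\|\nabla f\|\le\epsilon$. The proximal method needs $\epsilon^{-E(\eta)}$ inner iterations in total, up to one logarithmic factor, where $E(\eta)=\max\{1-\eta/2,\min\{\eta/2,2/3\}\}$. Thus regularization improves the exponent exactly when $2/3<\eta<4/3$, and $\eta=1$ is the unique best choice. We also find the exponent under every source condition of order at least $1/2$, for both acceptance criteria of Hager and Zhang. For smooth enough data the two criteria can have different exponents. The gain occurs on a single natural problem, the Poisson equation on $\mathbb Z^3$ with a point load.

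**Keywords** Proximal point · Conjugate gradient method · Self-adaptive method · Iteration complexity · Source condition

## 1 Introduction

We study the problem

$$\min_x\ f(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle,\qquad 0\preceq A\preceq LI, \tag{1.1}$$

where the self-adjoint operator $A$ may be singular or arbitrarily ill conditioned. The goal is a point at which the gradient $g(x)=Ax-b$ has norm at most $\epsilon$.

The self-adaptive method of Hager and Zhang [3] is an inexact proximal point method [14]. At an iterate $x_k$ with gradient $g_k$, it approximately minimizes

$$F_k(y)=f(y)+\tfrac12\mu_k\|y-x_k\|^2,\qquad \mu_k=\beta\|g_k\|^\eta,$$

where $\beta>0$ and $\eta\ge0$ are fixed. One of two tests decides whether $y$ is accepted as $x_{k+1}$:

$$\text{(C1)}\quad \|\nabla F_k(y)\|\le\mu_k\|g_k\|,\qquad\qquad \text{(C2)}\quad \|\nabla F_k(y)\|\le\theta\mu_k\|y-x_k\|.$$

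We allow any $\theta>0$. As in the experiments of [3], each subproblem is solved by the conjugate gradient method (CG), started at $x_k$. We call this run *stage* $k$. After each CG iteration, the whole method stops if $\|g(y)\|\le\epsilon$. Otherwise the chosen test is applied. The additional requirement $F_k(y)\le f(x_k)$ of [3] holds automatically. Our measure of work is the total number $N$ of CG iterations in exact arithmetic.

The theory in [3] counts only outer iterations. Its rates improve with $\eta$ and are of the same order for the two tests. The experiments show a different pattern. On eight ill-conditioned problems, $\eta=1$ used fewer iterations than unregularized CG seven times, $\eta=1/2$ used more six times, and $\eta=2$ gave mixed results.

For a quadratic, every proximal iterate lies in the affine Krylov space over which plain CG already minimizes $f$. One might therefore attribute any gain to nonlinearity or rounding. This raises our question: *can the regularization reduce $N$ for (1.1), and which $\eta$ is best?*

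For $\nu\ge1/2$, let $\mathcal Q_\nu(L,R)$ be the class of problems (1.1), in all finite dimensions, with a starting point that satisfies the source condition

$$g_0=A^\nu w,\qquad \|w\|\le R. \tag{1.2}$$

For $\nu=1$, this says that $x_0$ is within distance $R$ of a minimizer. For $\nu=1/2$, it says that $f(x_0)-\min f\le R^2/2$. Define

$$p=\frac{2}{4\nu-1}.$$

Note that $1/\nu<2p$. For $\eta\ge2p$, define also

$$\chi=1+\eta-\frac1\nu,\qquad q=\frac{\min\{\eta/2,\ (1+\eta)p\}}{\chi}.$$

We prove the following bounds on the worst case of $N$ over $\mathcal Q_\nu(L,R)$. Constant factors are omitted, and $\Lambda=\log(1/\epsilon)$.

**Table 1** Worst-case number of CG iterations as $\epsilon\to0$

| Case | Method | Lower bound | Upper bound |
|---|---|---|---|
| 0 | plain CG | $\epsilon^{-p}$ | $\epsilon^{-p}$ |
| 1 | $0\le\eta<1/\nu$, either test | $\epsilon^{\eta/2-1/\nu}$ | $\epsilon^{\eta/2-1/\nu}\Lambda$ |
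| 2 | $1/\nu\le\eta<2p$, either test | $\epsilon^{-\eta/2}\Lambda$ | $\epsilon^{-\eta/2}\Lambda$ |
| 3 | $\eta\ge2p$; (C2), or (C1) with $\nu\le1$ | $\epsilon^{-p}$ | $\epsilon^{-p}$ |
| 4 | $\eta\ge2p$; (C1) with $\nu>1$ | $\epsilon^{-p}+\epsilon^{-q}$ | $\epsilon^{-p}+\epsilon^{-q}\Lambda$ |

Hence the unique best choice is $\eta=1/\nu$. The proximal method has a smaller exponent than plain CG exactly when

$$2/\nu-2p<\eta<2p.$$

The two tests can also differ. For $\nu=2$ and $\eta=1$, the exponent is $2/7$ with (C2) and $1/3$ with (C1). A gain over CG is possible because CG minimizes $f$, whereas the stopping test measures $\|g\|$.

We now compare these results with earlier work. The rate of CG in function value under (1.2) is classical; see [4]. It is also well known that CG residuals can exceed those of the minimal residual method [1, 11], which attains the optimal order $\epsilon^{-1/(2\nu)}$ [4, 9]. For smooth convex functions, Nesterov [10] obtained the bound $\epsilon^{-2/3}$ for an accelerated method, and improved it to $\epsilon^{-1/2}\Lambda$ by adding a regularization of size $\epsilon/R$. That idea underlies our upper bound at $\eta=\nu=1$. Ito and Fukuda [7] made the regularization adaptive and treated Hölderian error bounds. Lan, Ouyang and Zhang [8] removed the logarithm. Inexact Newton regularization with inner CG iterations is analyzed in [12].

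These works treat other algorithms. They give no lower bound for the method of [3], and they do not compare it with its own inner solver. To our knowledge, Cases 1–4 are the first two-sided bounds on its total work.

Two arguments carry the analysis. The first shows that a CG run with any shift and any length preserves a source condition with the same constant. The second shows that, when $\eta<1/\nu$, warm starts cannot improve the exponent obtained by adding up the worst-case costs of the stages. This second argument applies to every acceptance test.

Section 2 contains the facts about a single stage. Sections 3 and 4 prove the upper and lower bounds of Table 1. Section 5 treats fixed problems with a power-law spectrum.

### 1.1 Notation

The underlying space is a real Hilbert space. The spectral measure $\sigma_x$ on $[0,L]$ is defined by $\int\phi\,d\sigma_x=\langle g(x),\phi(A)g(x)\rangle$. With the convention $1/0=\infty$, put

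$$\Phi_x(t)=\int\lambda^{-1}e^{-t\lambda}\,d\sigma_x(\lambda),\qquad \Delta(x)=f(x)-\inf f=\tfrac12\Phi_x(0).$$

Positive constants $c$ and $C$ may change from line to line. They may depend on $L,R,\nu,\eta,\beta,\theta$ and on the constant $S$ in (2.5), but not on $\epsilon$, $k$ or the dimension. Throughout, $\epsilon$ is sufficiently small in terms of these parameters.

## 2 Preliminaries

Fix $\mu\ge0$ and a point $x$ with $g=g(x)\ne0$ and $\Delta(x)<\infty$. The CG iterate $y_j=x+s_j$ minimizes $F(y)=f(y)+\frac\mu2\|y-x\|^2$ over $x+\mathcal K_j$, where $\mathcal K_j=\operatorname{span}\{g,\dots,A^{j-1}g\}$. Let $r_j=\nabla F(y_j)$.

Choose the signs of the orthonormal Lanczos basis so that $v_1=-g/\|g\|$ and

$$Av_i=-\delta_{i-1}v_{i-1}+\alpha_iv_i-\delta_iv_{i+1},\qquad \delta_0=0,\quad\delta_i\ge0.$$

If $\delta_j=0$ for some $j\geq1$, then $r_j=0$ and the run ends. Let $T_j$ be the leading $j\times j$ block of this tridiagonal matrix. It does not depend on $\mu$, and it is positive definite because $\sigma_x$ has no atom at $0$. Denote its eigenvalues by $\xi_1\le\dots\le\xi_j$.

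The following facts are standard [6, 15].

**Lemma 2.1** *For $j\ge1$, the Lanczos coordinates of $s_j$ are nonnegative, $r_j=-\|r_j\|v_{j+1}$, and*

$$\|r_j\|=\frac{\|g\|\,\delta_1\cdots\delta_j}{\det(T_j+\mu I)},\qquad \|g(y_j)\|^2=\|r_j\|^2+\mu^2\|s_j\|^2. \tag{2.1}$$

*If $\mu>0$, then*

$$\frac{\|g\|}{\alpha_1+\mu}\le\|s_j\|\le\|(A+\mu I)^{-1}g\|\le\frac{\|g\|}{\mu},\qquad f(x)-f(y_j)\ge\mu\|s_j\|^2. \tag{2.2}$$

*Moreover, $s_j=-h(A)g$ and $g(y_j)=(I-Ah(A))g$, where*

$$h(\lambda)=\frac{1-P(\lambda)}{\lambda+\mu},\qquad P(\lambda)=\prod_{i=1}^j\frac{\xi_i-\lambda}{\xi_i+\mu}. \tag{2.3}$$

*Proof* The coordinate vector of $s_j$ is $\|g\|$ times the first column of $(T_j+\mu I)^{-1}$. This inverse is entrywise nonnegative, since $T_j+\mu I$ is positive definite with nonpositive off-diagonal entries. The Lanczos recurrence gives $r_j=-\delta_j\langle s_j,v_j\rangle v_{j+1}$, and Cramer's rule gives the first part of (2.1). The second part follows from $g(y_j)=r_j-\mu s_j$ and $r_j\perp s_j$.

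The coordinate vector of $s_{j+1}-s_j$ is $\|r_j\|$ times the last column of $(T_{j+1}+\mu I)^{-1}$. Hence $\|s_j\|$ increases from $\|s_1\|=\|g\|/(\alpha_1+\mu)$ to its limit $\|(A+\mu I)^{-1}g\|$. Also, $r_j\perp s_j$ gives $f(x)-f(y_j)=\frac12\langle s_j,As_j\rangle+\mu\|s_j\|^2$.

Finally, $r_j=P(A)g$ for a polynomial with $P(-\mu)=1$. This polynomial is a multiple of $\det(T_j-\lambda I)$, because $r_j$ is a multiple of $v_{j+1}$. This proves (2.3). □

The next result controls the spectral content of the gradient across restarts. The sign argument in its proof is related to that of Frommer [2].

**Proposition 2.2** *For all $\mu\ge0$, $j\ge1$ and $t\ge0$,*

$$\Phi_{y_j}(t)\le\Phi_x(t). \tag{2.4}$$

*Proof* Write $s=s_j$ and $g^+=g(y_j)$. Since $g=g^+-As$,

$$\Phi_x(t)=\Phi_{y_j}(t)+2\langle-g^+,e^{-tA}s\rangle+\langle s,Ae^{-tA}s\rangle.$$

The last term is nonnegative. Both $s$ and $-g^+=\mu s+\|r_j\|v_{j+1}$ are nonnegative combinations of Lanczos vectors. The operator $LI-A$ maps the cone of such combinations into itself. Therefore

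$$\langle-g^+,e^{-tA}s\rangle=e^{-tL}\sum_{m\ge0}\frac{t^m}{m!}\langle-g^+,(LI-A)^ms\rangle\ge0.\qquad\square$$

For the upper bounds, we need only a weak form of (1.2):

$$\Phi_x(t)\le S\,t^{1-2\nu}\quad\text{for all }t>0. \tag{2.5}$$

Condition (1.2) implies (2.5) at $x_0$ with $S=C_\nu R^2$, because $\lambda^{2\nu-1}e^{-t\lambda}\le C_\nu t^{1-2\nu}$. By Proposition 2.2, if (2.5) holds at $x_0$, then it holds at every later iterate with the same $S$.

**Lemma 2.3** *Suppose that $x$ satisfies (2.5). Then the following hold.*

(a) *$\|g\|\le C$ and $\Delta(x)\le C\|g\|^{2-1/\nu}$.*

(b) *If $0<\gamma\le1$ and $\gamma<\nu$, then $\mu\|s_j\|\le C_\gamma\,\mu^\gamma\|g\|^{1-\gamma/\nu}$ for all $j$.*

(c) *For all $\mu\ge0$ and $\epsilon'>0$, some $j$ with $1\le j\le C(1+\epsilon'^{-p})$ satisfies $\|r_j\|\le\epsilon'$.*

*Proof* Taking $t=1/a$ in (2.5) gives, for all $a>0$,

$$\int_{[0,a]}\lambda^{-1}d\sigma_x\le eS\,a^{2\nu-1},\qquad \sigma_x([0,a])\le eS\,a^{2\nu}. \tag{2.6}$$

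The choice $a=L$ bounds $\|g\|$. Splitting the integral for $\Delta(x)$ at $a=\|g\|^{1/\nu}$ proves (a).

For $\gamma<\nu$, a dyadic decomposition and (2.6) give $\int_{[0,a]}\lambda^{-2\gamma}d\sigma_x\le C_\gamma a^{2\nu-2\gamma}$. The same splitting then yields $\int\lambda^{-2\gamma}d\sigma_x\le C_\gamma\|g\|^{2-2\gamma/\nu}$. Part (b) follows from (2.2) and $\mu/(\lambda+\mu)\le(\mu/\lambda)^\gamma$.

By (2.1), $\|r_j\|$ is nonincreasing in $\mu$, so it suffices to prove (c) for $\mu=0$. Fix an integer $m\ge\nu$, let $l=\lfloor j/m\rfloor+1$, and define

$$J(\lambda)=\Big(\frac{\sin l\phi}{l\sin\phi}\Big)^{2m},\qquad\lambda=L\sin^2\phi.$$

This is a polynomial of degree $m(l-1)\le j$. It satisfies $J(0)=1$ and $0\le J\le\min\{1,(L/(l^2\lambda))^m\}$ on $[0,L]$. Split $[0,L]$ at the points $2^iL/l^2$. The optimality of CG and (2.6) give

$$2\Delta(y_j)\le\int J^2\lambda^{-1}d\sigma_x\le eS\sum_{i\ge0}4^{-m(i-1)}\big(2^iL/l^2\big)^{2\nu-1}\le Cj^{2-4\nu}.$$

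Iteration $i+1$ reduces $f$ by at least $\|r_i\|^2/(2L)$. Summing over $j\le i<2j$, we obtain $\min_{j\le i<2j}\|r_i\|^2\le Cj^{1-4\nu}=Cj^{-2/p}$. □

## 3 Upper bounds

**Theorem 3.1** *Assume that $\nu\ge1/2$ and that $x_0$ satisfies (2.5). Then $N$ is at most $C$ times the upper bound in Table 1. In particular, these bounds hold uniformly over $\mathcal Q_\nu(L,R)$.*

*Proof* Case 0 is Lemma 2.3(c). In the remaining cases, Lemma 2.3 applies at every $x_k$, so $\|g_k\|$ and $\mu_k$ are bounded.

*One stage.* By (2.2), both tests hold once $\|r_j\|\le c\mu_k\|g_k\|$. With $\kappa=1+L/\mu_k$, the Chebyshev estimate for CG gives $\|r_j\|\le2\sqrt\kappa\,e^{-2j/\sqrt\kappa}\|g_k\|$. Hence the length $j_k$ of stage $k$ satisfies

$$j_k\le C\mu_k^{-1/2}\log(2+1/\mu_k). \tag{3.1}$$

The logarithm is $O(\Lambda)$, because $\|g_k\|>\epsilon$ whenever stage $k$ is executed.

Conversely, by (2.2), either test implies $\|r_j\|\le C\mu_k\|s_j\|$. For an accepted step, (2.1) and (2.2) therefore give

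$$\|g_{k+1}\|\le C\mu_k\|x_{k+1}-x_k\|,\qquad \|g_{k+1}\|^2\le C\mu_k\big(\Delta(x_k)-\Delta(x_{k+1})\big). \tag{3.2}$$

*The number of stages.* Group the executed stages into phases. A phase that begins at stage $m$, with $G=\|g_m\|$, ends just before the first $k>m$ with $\|g_k\|\le G/2$.

Let $\eta'=\min\{\eta,1/\nu\}$, so that $\eta'\le2$ and $\mu_k\le C\|g_k\|^{\eta'}$. Suppose that stages $m,\dots,m+n$ belong to this phase, with $n\ge1$. By (3.2) and Lemma 2.3(a),

$$\sum_{k=m}^{m+n-1}\frac{\|g_{k+1}\|^2}{\|g_k\|^{\eta'}}\le C\Delta(x_m)\le CG^{2-1/\nu}.$$

The product of the $n$ summands is

$$\Big(\frac{\|g_{m+n}\|}{G}\Big)^{\eta'}\prod_{k=m}^{m+n-1}\|g_{k+1}\|^{2-\eta'}\ge\tfrac14(G/2)^{n(2-\eta')}.$$

The arithmetic–geometric mean inequality gives $n\le CG^{\eta'-1/\nu}$. Since $G$ is bounded, the phase has at most $CG^{\eta'-1/\nu}$ stages.

By (3.1), each of these stages has at most $CG^{-\eta/2}\Lambda$ iterations. The values of $G$ exceed $\epsilon$ and at least halve from one phase to the next. As $1/\nu-\eta'+\eta/2>0$, summation over the phases yields

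$$N\le C\epsilon^{-(1/\nu-\eta'+\eta/2)}\Lambda.$$

This proves Cases 1 and 2.

*Reduction to one stage when $\eta\ge2p$.* Now $\eta'=1/\nu$, so there are $O(\Lambda)$ stages. By (3.1), those with $\|g_k\|>\epsilon^{p/\eta}$ together cost $O(\epsilon^{-p/2}\Lambda^2)=O(\epsilon^{-p})$.

By (3.2) and Lemma 2.3(b) with $\gamma=1/4$,

$$\|g_{k+1}\|\le C\|g_k\|^{1+(\eta-1/\nu)/4},$$

where the exponent exceeds $1$. Hence only $O(1)$ stages are executed after $\|g_k\|$ first falls to $\epsilon^{p/\eta}$. It remains to bound the length of a single stage.

*Case 3.* Suppose that (C2) is used. Within $C\epsilon^{-p}$ iterations, Lemma 2.3(c) gives $\|r_j\|\le\frac12\min\{1,\theta\}\epsilon$. If $\mu_k\|s_j\|\le\epsilon/2$, then $\|g(y_j)\|\le\epsilon$ by (2.1). Otherwise (C2) holds. In both cases the stage has ended.

Suppose next that (C1) is used and $\nu\le1$. Choose $\zeta\in(1/\nu,2p)$ and $\gamma<\nu$ with $\gamma\zeta>1$. If $\mu_k\ge\epsilon^\zeta$, then (3.1) gives $j_k=O(\epsilon^{-p})$. If $\mu_k<\epsilon^\zeta$, then Lemma 2.3(b) gives $\mu_k\|s_j\|\le\epsilon/2$ for all $j$. The method then stops once $\|r_j\|\le\epsilon/2$, so again $j_k=O(\epsilon^{-p})$.

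*Case 4.* Lemma 2.3(b) with $\gamma=1$ gives $\mu_k\|s_j\|\le C_1\|g_k\|^\chi$. If the right side is at most $\epsilon/2$, then $j_k=O(\epsilon^{-p})$ as before. Otherwise $\|g_k\|\ge c\epsilon^{1/\chi}$. In that case, use (3.1), and also Lemma 2.3(c) with $\epsilon'=\mu_k\|g_k\|$, to obtain

$$j_k\le C\min\{\|g_k\|^{-\eta/2}\Lambda,\ \|g_k\|^{-(1+\eta)p}\}\le C\epsilon^{-q}\Lambda.\qquad\square$$

The best $\eta$ depends on $\nu$. A geometric schedule, as in [5, 7], removes this dependence.

**Corollary 3.2** *Under the assumptions of Theorem 3.1, the choice $\mu_k=\beta4^{-k}$ gives $N\le C\epsilon^{-1/(2\nu)}\Lambda$ with either test.*

*Proof* Estimates (3.1) and (3.2) use only that $\mu_k$ is bounded. Let $u_k=\|g_k\|/\mu_k^\nu$. By (3.2) and Lemma 2.3(a), $u_{k+1}\le Cu_k^{1-1/(2\nu)}$, so $u_k$ is bounded. Every executed stage therefore has $\mu_k\ge c\epsilon^{1/\nu}$. Now sum (3.1). □

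## 4 Lower bounds

Two obstructions arise. If $\mu$ is small, one stage can be long. If $\mu$ is large, many stages are needed.

For the first obstruction, put $\ell=L/4$. Let $e_0,\dots,e_n$ be the coordinate vectors of $\mathbb R^{n+1}$, and define $A$ by

$$\langle z,Az\rangle=\ell\Big[a(z_0-\rho z_1)^2+\sum_{i=1}^n(z_i-z_{i+1})^2\Big],\qquad z_{n+1}=0. \tag{4.1}$$

Take $x_0=0$ and $b=Ge_0$, where $G>0$.

**Lemma 4.1** *Suppose that $n^{-2}\le a\le1$ and $0<\rho^2\le\min\{n,1/a\}$. Then $0\prec A\preceq LI$, and*

$$\|A^{-\nu}g_0\|\le C_0\,G\,(a^{-\nu}+\rho n^{1/p}), \tag{4.2}$$

*where $C_0$ depends only on $L$ and $\nu$. For every $\mu\ge0$, the CG run from $x_0$ satisfies*

$$\|r_j\|\ge G\rho\,e^{-6u}\quad\text{for }1\le j\le n,\qquad u=n\sqrt{\mu/\ell}. \tag{4.3}$$

*Proof* The inequality $a(z_0-\rho z_1)^2\le2z_0^2+2z_1^2$ gives $A\preceq LI$. Inverting the bidiagonal factor in (4.1), we find

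$$\ell A^{-1}=a^{-1}e_0e_0^{\mathsf T}+\sum_{i=1}^nd_id_i^{\mathsf T},\qquad d_i=\rho e_0+e_1+\dots+e_i.$$

Hence $\langle e_1,A^{-1}e_1\rangle=n/\ell$ and $\|A^{-1}\|\le\operatorname{tr}A^{-1}\le3n^2/\ell$. It follows that

$$\|A^{-\nu}e_1\|^2\le\|A^{-1}\|^{2\nu-1}n/\ell\le Cn^{2/p}.$$

We also have $(I-A/(\ell a))e_0=\rho e_1$. Splitting the spectrum at $\ell a/2$ gives

$$\|A^{-\nu}e_0\|^2\le(2/(\ell a))^{2\nu}+4\rho^2\|A^{-\nu}e_1\|^2.$$

This proves (4.2).

The Lanczos basis is $e_0,e_1,\dots,e_n$. Moreover, $\delta_1=\ell a\rho$, $\delta_2=\dots=\delta_n=\ell$ and $\det T_j=\ell^ja$. By (2.1),

$$\|r_j\|=G\rho\prod_{i=1}^j(1+\mu/\xi_i)^{-1}.$$

The smallest eigenvalue satisfies $\xi_1\ge\ell/(3n^2)$. Deleting the first row and column of $T_j$ leaves a matrix that dominates the form $\ell\sum_{i=1}^{j-1}(z_i-z_{i+1})^2$ with $z_j=0$. The eigenvalues of this form are

$$4\ell\sin^2\frac{(2i-1)\pi}{4j-2}\ge\frac{\ell i^2}{n^2},\qquad1\le i\le j-1.$$

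By interlacing, $\xi_{i+1}\ge\ell i^2/n^2$. The product formula for $\sinh$ now gives

$$\prod_{i=1}^j(1+\mu/\xi_i)\le(1+3u^2)\prod_{i\ge1}(1+u^2/i^2)\le e^{2u}e^{\pi u}\le e^{6u}.\qquad\square$$

For the second obstruction, a bound on the number of stages is not enough, since individual stages may be very short. We bound their total length by evaluating the overall residual polynomial to the left of the spectrum.

**Proposition 4.2** *Let $0<\lambda_1\le\tau$, $\omega>0$ and $n\ge1$. Assume the following:*

(B1) *$\Delta(x_0)<\infty$ and $\sigma_{x_0}((0,\lambda_1])\ge4\epsilon^2$.*

(B2) *Every closed subinterval of $[0,L]$ of length $L/(4n^2)$ has $\sigma_{x_0}$-measure at least $\omega^2$.*

*Suppose that stages with arbitrary lengths and arbitrary parameters $\mu_k\ge\tau$ reach $\|g\|\le\epsilon$ after a total of $N\le n$ iterations. Then*

$$N\ge\frac12\sqrt{\frac L\tau}\,\Big(\frac{\tau}{4\lambda_1}-\log\frac{2\epsilon}{\omega}\Big). \tag{4.4}$$

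*Proof* Let $h_k$ and $P_k$ be the polynomials (2.3) of stage $k$. The final gradient is $Q(A)g_0$, where $Q(\lambda)=\prod_k(1-\lambda h_k(\lambda))$ has degree at most $N$. Thus $\int Q^2d\sigma_{x_0}\le\epsilon^2$. By (B1), some $\lambda_0\in(0,\lambda_1]$ satisfies $|Q(\lambda_0)|\le1/2$.

Put $t_k=|h_k(\lambda_0)|$. If $\lambda_0\sum_kt_k<1/2$, then $Q(\lambda_0)\ge1-\lambda_0\sum_kt_k>1/2$, which is a contradiction. Hence

$$\sum_kt_k\ge\frac1{2\lambda_1}.$$

Telescoping the product in (2.3) gives

$$h_k(\lambda)=\sum_{i=1}^{j_k}\frac1{\xi_i+\mu_k}\prod_{l<i}\frac{\xi_l-\lambda}{\xi_l+\mu_k}.$$

Since $|\xi_l-\lambda_0|\le\xi_l+\tau$, we have $t_k\le h_k(-\tau)$. Since $\tau\le\mu_k$, the same inequality gives $|P_k(\lambda_0)|\le1$, and so $\tau t_k\le2$. As $\log(1+s)\ge s/2$ on $[0,2]$,

$$Q(-\tau)\ge\prod_k(1+\tau t_k)\ge\exp\Big(\frac{\tau}{4\lambda_1}\Big). \tag{4.5}$$

Let $M=\max_{[0,L]}|Q|$. We use two classical inequalities [13]. Markov's inequality states that $|Q'|\le2N^2M/L$ on $[0,L]$. Consequently $|Q|\ge M/2$ on a subinterval of length $L/(4n^2)$, and (B2) gives $M\le2\epsilon/\omega$. Chebyshev's inequality gives

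$$|Q(-\tau)|\le M\cosh\big(N\operatorname{arcosh}(1+2\tau/L)\big)\le Me^{2N\sqrt{\tau/L}}.$$

Comparison with (4.5) proves (4.4). □

**Theorem 4.3** *Fix $\nu\ge1/2$, $\eta\ge0$ and $L,R,\beta,\theta>0$. In each case of Table 1, and for every sufficiently small $\epsilon$, there is a problem in $\mathcal Q_\nu(L,R)$ for which $N$ is at least $c$ times the stated lower bound.*

*Proof* *Case 1.* Let $n=\lceil\epsilon^{-1/\nu}\rceil$, $\lambda_1=(4\epsilon/R)^{1/\nu}$ and $\tau=\beta\epsilon^\eta$. Take $A$ diagonal, with entries $\lambda_1$ and $iL/(8n^2)$ for $1\le i\le8n^2$. Let the first component of $w$ be $R/2$, and let all the others be $R/(2\sqrt8\,n)$. Set $g_0=A^\nu w$.

Then $\|w\|\le R$, (B1) holds, and (B2) holds with $\omega=cn^{-2\nu-1}$. Every executed stage has $\mu_k\ge\tau$. If $N>n$, there is nothing to prove. Otherwise (4.4) applies. Its logarithmic term is at most $C\Lambda$, whereas $\tau/\lambda_1$ is a constant multiple of $\epsilon^{\eta-1/\nu}$. Hence

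$$N\ge c\sqrt\tau/\lambda_1\ge c\,\epsilon^{\eta/2-1/\nu}.$$

*Cases 0, 2 and 3.* Use (4.1) with $G=2\epsilon$ and $a=\rho^{-2}$, where $1\le\rho^2\le n$. Then (4.2) gives

$$\|A^{-\nu}g_0\|\le4C_0\,\epsilon\rho n^{1/p}. \tag{4.6}$$

The first stage has $\mu=\beta(2\epsilon)^\eta\le1$, or $\mu=0$ in Case 0. Put $\Theta=2+\theta$, and suppose that

$$\rho e^{-6u}\ge\Theta. \tag{4.7}$$

Then $\|r_j\|\ge\Theta G$ for $1\le j\le n$. By (2.1), the stopping test fails at each of these iterations. Both acceptance tests fail too, because $\mu G\le G$ and $\mu\|s_j\|\le G$. Thus $N>n$.

In Case 2, fix $\zeta$ with $0<\zeta<\min\{\eta/4,\ 1-\eta/(2p)\}$, and take

$$\rho=\epsilon^{-\zeta},\qquad n=\Big\lfloor\tfrac16\sqrt{\ell/\mu}\,\log(\rho/\Theta)\Big\rfloor.$$

Then (4.7) holds, $n$ has order $\epsilon^{-\eta/2}\Lambda$, and $\rho^2\le n$. The right side of (4.6) tends to zero with $\epsilon$, so the problem lies in $\mathcal Q_\nu(L,R)$.

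In Cases 0 and 3, take $\rho=e^6\Theta$ and $n=\lfloor c_1\epsilon^{-p}\rfloor$. For $c_1$ small enough, the right side of (4.6) is at most $R$. Also $u\le1$, since either $\mu=0$ or $\eta\ge2p$. Hence (4.7) holds. This example also gives the term $\epsilon^{-p}$ in Case 4.

*Case 4.* Choose $M$ with $C_0M^{-\nu}\le R/2$, and define $G$ by $\beta G^\chi=4\ell M\epsilon$. Since $\chi>1$, we have $G>\epsilon$. The first stage has $\mu=\beta G^\eta$. In (4.1), take

$$a=MG^{1/\nu},\qquad\rho=2e^6\mu,\qquad n=\lfloor c_1G^{-\chi q}\rfloor.$$

Because $2\chi q\ge2p>1/\nu$ and $\eta>1/\nu$, the hypotheses of Lemma 4.1 hold for small $\epsilon$, and $\mu\le\ell a$. Because $\chi q\le\eta/2$ and $\chi q\le(1+\eta)p$, we can fix $c_1$ so small that $u\le1$ and $C_0G\rho n^{1/p}\le R/2$. By (4.2), the problem lies in $\mathcal Q_\nu(L,R)$.

For $1\le j\le n$, (4.3) gives $\|r_j\|\ge2\mu G$, so (C1) fails. Since $\alpha_1=\ell a$, (2.1) and (2.2) give

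$$\|g(y_j)\|\ge\mu\|s_j\|\ge\frac{\mu G}{2\ell a}=2\epsilon.$$

Thus the stopping test also fails, and $N>n\ge c\epsilon^{-q}$. □

## 5 A fixed problem

The examples in Sect. 4 depend on $\epsilon$. We now show that the gain at $\eta=1/\nu$, and the exponents in Cases 0 and 1, also hold for individual problems. In this section, constants may depend on the problem.

**Theorem 5.1** *Let $\nu>1/2$ and $\nu'>-1$. Assume the following:*

(P1) *$\sigma_{x_0}$ has density $\lambda^{2\nu-1}(L-\lambda)^{\nu'}\psi(\lambda)$ on $[0,L]$.*

(P2) *$c\le\psi(\lambda)\le C$ and $|\psi(\lambda)-\psi(0)|\le C\lambda$ on $[0,L]$.*

*Then plain CG needs $\Theta(\epsilon^{-p})$ iterations. With either test, the proximal method satisfies*

$$N\le C\epsilon^{\eta/2-1/\nu}\Lambda\quad\text{if }0\le\eta\le1/\nu,\qquad N\ge c\,\epsilon^{\eta/2-1/\nu}\quad\text{if }0\le\eta<1/\nu.$$

*Proof* On $[0,L/2]$, the integral defining $\Phi_{x_0}(t)$ is at most $C\int_0^\infty\lambda^{2\nu-2}e^{-t\lambda}d\lambda=Ct^{1-2\nu}$. On $[L/2,L]$, it is at most $Ce^{-tL/2}$. Thus (2.5) holds, and Theorem 3.1 gives the upper bounds.

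For $\eta<1/\nu$, apply Proposition 4.2 with $\tau=\beta\epsilon^\eta$, $n=\lceil\epsilon^{-1/\nu}\rceil$, and $\lambda_1$ a large constant multiple of $\epsilon^{1/\nu}$. Condition (B1) holds, and (B2) holds with $\omega$ equal to a constant times a power of $1/n$. The lower bound follows as in Case 1 of Theorem 4.3.

It remains to bound plain CG from below. Let $\pi_j$ be the orthonormal polynomials of $\sigma_{x_0}$. By (2.3) with $\mu=0$, the polynomial $P$ equals $\pi_j/\pi_j(0)$, so $\|r_j\|=1/|\pi_j(0)|$.

Let $\varphi_j$ be the orthonormal polynomials of the Jacobi weight $W(\lambda)=\psi(0)\lambda^{2\nu-1}(L-\lambda)^{\nu'}$. They satisfy $|\varphi_j(0)|\le C(j+1)^{2\nu-1/2}$ [16, (4.1.1), (4.3.3)]. We compare the two families by the argument of Korous [16, Theorem 7.1.3].

Put $K(\lambda)=\sum_{i<j}\varphi_i(0)\varphi_i(\lambda)$. Expand $\pi_j$ in the $\varphi_i$ and use $\int\pi_jK\,d\sigma_{x_0}=0$ to obtain

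$$\pi_j(0)=\varphi_j(0)\int\pi_j\varphi_jW\,d\lambda+\int\pi_jK\Big(1-\frac{\psi}{\psi(0)}\Big)W\,d\lambda.$$

The Christoffel–Darboux formula gives

$$\lambda|K(\lambda)|\le L\big(|\varphi_j(\lambda)\varphi_{j-1}(0)|+|\varphi_{j-1}(\lambda)\varphi_j(0)|\big).$$

By (P2), we have $|1-\psi/\psi(0)|\le C\lambda$ and $\int\pi_j^2W\,d\lambda\le C$. The Cauchy–Schwarz inequality yields $|\pi_j(0)|\le Cj^{2\nu-1/2}$. Hence $\|r_j\|\ge cj^{-1/p}$ for every $j\ge1$. □

**Corollary 5.2** *Let $A$ be the seven-point Laplacian on $\ell^2(\mathbb Z^3)$, let $b$ be the unit load at the origin, and let $x_0=0$. Plain CG needs $\Theta(\epsilon^{-1})$ iterations. With either test, and up to a factor $\Lambda$, the proximal method needs $\epsilon^{-13/12}$ iterations for $\eta=1/2$ and $\epsilon^{-5/6}$ iterations for $\eta=1$. For $\eta=4/3$, it needs $O(\epsilon^{-2/3}\Lambda)$ iterations.*

*Proof* Here $L=12$. By the Fourier transform, $\sigma_{x_0}$ is the threefold convolution of the density $\pi^{-1}(\lambda(4-\lambda))^{-1/2}$ on $(0,4)$. This density lies in $L^{3/2}$ and is bounded below on $(0,4)$. The convolution is therefore continuous, and it is positive on $(0,12)$. It is also symmetric about $6$.

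Expand $(4-\lambda)^{-1/2}$ in a power series and convolve term by term. This shows that, near $0$, the convolution equals $\lambda^{1/2}$ times a positive analytic function. Thus (P1) and (P2) hold with $\nu=3/4$ and $\nu'=1/2$. □

After $N$ iterations, the gradient is supported within graph distance $N$ of the origin. The same counts therefore hold on any finite Dirichlet grid whose boundary is not reached during the run.

## 6 Final discussion

For convex quadratics under a source condition of order $\nu\ge1/2$, we found the worst-case exponent of the self-adaptive proximal CG method for every $\eta\ge0$ and both acceptance tests. When $\eta$ is too small, the stages make too little progress. When $\eta$ is too large, a single stage behaves like plain CG, whose gradient norm can stagnate. At $\eta=1/\nu$, the method is within a logarithmic factor of the optimal order, and Case 2 shows that this factor is necessary for the method. In Cases 1 and 4, we have not determined whether the logarithm in the upper bound can be removed.

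For $\nu=1$, the exponents at $\eta=1/2$, $1$ and $2$ are $3/4$, $1/2$ and $2/3$, against $2/3$ for plain CG. This ordering is consistent with the experiments in [3]. Those experiments use nonquadratic functions, floating-point arithmetic and the maximum norm, so our theorems do not cover them. The theorems do show that a gain from proximal regularization, and a preference for $\eta=1$, require neither nonlinearity nor rounding errors.
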